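# Non-stationary Limit Points of Coordinate Descent with Unique Minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a nonnegative polynomial in three variables that has exactly one minimizer on every line parallel to a coordinate axis. From every starting point outside three planes, exact cyclic coordinate descent on this polynomial generates an unbounded sequence with exactly one limit point, and that point is not stationary. Hence proposition 2.7.1 of Bertsekas' *Nonlinear Programming* is false without the monotonicity hypothesis added in its errata. We use the construction to determine which blocks may be nonconvex in the block coordinate descent theorem of Xavier, Del Bue, Agapito and Paladini: a set of blocks is allowed if and only if it fits within two consecutive positions of the sweep.

## 1 Introduction

In the report "Convergence Analysis of BALM" [9], Xavier, Del Bue, Agapito and Paladini study block coordinate descent when the last block lies on a manifold and all other blocks are convex. They prove that a limit point is stationary if the convex blocks have unique minimizers there. Convexity enters through one consequence, their property (5): the cost is nonincreasing along the segment from a block to its minimizer.

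This monotonicity is the hypothesis that the errata to [1] add to proposition 2.7.1 of that book. As first printed, the proposition asserts that every limit point is stationary if the cost is continuously differentiable, the constraint sets are closed and convex, and every block problem has exactly one solution. It has continued to be quoted in that form, for example in the survey [8]. We know of no earlier counterexample to it.

Here we give a counterexample that is polynomial, has the least possible number of variables, and fails from almost every starting point (section 2). We then determine which blocks can do without convexity in the theorem of [9], and apply the answer to the inner loop of BALM (section 3).

## 2 Coordinate descent

Let $f:\mathbb R^3\to\mathbb R$. Cyclic coordinate descent generates the sequence

$$
\begin{aligned}
x^{k+1}&\in\arg\min f(\cdot,y^k,z^k),\\
y^{k+1}&\in\arg\min f(x^{k+1},\cdot,z^k),\\
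z^{k+1}&\in\arg\min f(x^{k+1},y^{k+1},\cdot).
\end{aligned}\tag{1}
$$

Throughout, "minimizer" means global minimizer.

**Theorem 1. (Failure of coordinate descent with unique minimizers)** *There is a polynomial $f\ge0$ on $\mathbb R^3$ with the following properties.*

*(a) On every line parallel to a coordinate axis, $f$ has exactly one minimizer.*

*(b) For every starting point with $z^0\notin\{-1,0,1\}$, the sequence (1) is unbounded and has exactly one limit point. This point has the form $(0,\bar y,0)$, and $\frac{\partial f}{\partial y}(0,\bar y,0)>0$.*

The closest earlier examples are those of Powell [6], from whom we take the idea of a loop along which the cost is asymptotically constant. His iterates approach a bounded loop of non-stationary points, but the minimizers along that loop are not unique. Bolte and Pauwels [3] give smooth convex examples in which the iterates do not converge, but there all limit points are optimal.

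Two features of theorem 1 cannot be improved. With two blocks, every limit point is stationary (Grippo and Sciandrone [4]), so three variables are needed. With unique minimizers and a compact level set, every limit point is again stationary (Tseng [7]), so the level sets must be unbounded. Our proof does not give an explicit degree for $f$.

In the construction, $x$ and $z$ each choose between being very small and very large. The variable $x$ prefers to disagree with $z$, and $z$ prefers to agree with $x$. Thus $y$ is always updated while one of them is very large, and there the cost is so steep in $y$ that $y$ hardly moves. We first obtain the behavior of $x$ and $z$ with a rational function, then turn that function into a polynomial, and finally add $y$.

**A rational function.** Put

$$a(t)=\frac{2t}{1+t^2},\qquad b(t)=\frac{1-t^2}{1+t^2},\qquad u(t)=2a(t)b(t),\qquad \epsilon=\frac1{100},$$

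and define $F$ by

$$5F(x,z)=a(x)^2+a(z)^2+\epsilon\Big[-u(x)u(z)+b(x)b(z)\big(u(z)^2-u(x)^2\big)\Big].$$

We have $a^2+b^2=1$, so the bracket has absolute value at most $6(a(x)^2+a(z)^2)$. Hence $0\le F\le 1/2$. Also, $F=P/Q$, where $P$ is a polynomial and

$$Q=(1+x^2)^5(1+z^2)^5\ge1 .$$

Until the proof of theorem 1, a *line* is a line in the $(x,z)$-plane that is horizontal ($z$ fixed) or vertical ($x$ fixed). Its *level* $\lambda$ is the value of the fixed coordinate. The line is *exceptional* if $u(\lambda)=0$, that is, if $\lambda\in\{-1,0,1\}$. On a non-exceptional line, the point with free coordinate $t$ is *admissible* if

$$|a(t)|<\tfrac12,\qquad 0<|u(t)|<\tfrac12|u(\lambda)|,\qquad 
b(t)b(\lambda)\ \begin{cases}<0&\text{on a horizontal line,}\\>0&\text{on a vertical line.}\end{cases}\tag{2}$$

These are open conditions on $t$.

**Lemma 1.** *On every line $\ell$, the function $F$ has a unique minimizer $p_\ell$. If $\ell$ is exceptional, the free coordinate of $p_\ell$ is $0$. Otherwise $p_\ell$ is admissible, the second derivative of $F$ along $\ell$ is positive at $p_\ell$, and $F(p_\ell)$ is smaller than the limit of $F$ at infinity along $\ell$.*

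*Proof of lemma 1:* Write $x=\tan(\alpha/2)$ and $z=\tan(\beta/2)$, and abbreviate $u=\sin2\alpha$, $v=\sin2\beta$. Then $5F$ becomes

$$\Phi(\alpha,\beta)=\sin^2\alpha+\sin^2\beta+\epsilon H,\qquad H=-uv+\cos\alpha\cos\beta\,(v^2-u^2).$$

Fix $\beta$ and minimize over the whole circle $\alpha\in\mathbb R/2\pi\mathbb Z$, on which $\alpha=\pi$ represents $x=\infty$.

Since $|H|\le2$, comparison with $\alpha=0$ shows that every minimizer has $\sin^2\alpha\le4\epsilon$. It therefore lies in one of the two arcs where $|\sin\alpha|\le1/5$. We have

$$H_{\alpha\alpha}=4uv-\cos\beta\,\big[(v^2-u^2)\cos\alpha-4\sin\alpha\sin4\alpha+8\cos\alpha\cos4\alpha\big],$$

so $|H_{\alpha\alpha}|\le17$. On both arcs, $\Phi_{\alpha\alpha}\ge2\cos2\alpha-17\epsilon>0$. Thus each arc contains at most one minimizer.

At a minimizer, the equation $\Phi_\alpha=0$ reads

$$u-\epsilon\cos\beta\,\big[(v^2-u^2)\sin\alpha+4u\cos\alpha\cos2\alpha\big]=2\epsilon v\cos2\alpha .$$

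On the two arcs $|\sin\alpha|\le|u|$, so the bracket has absolute value at most $5|u|$. Since $\cos 2\alpha>0$, it follows that $u=0$ if and only if $v=0$, and that $|u|\le|v|/40$.

If $v=0$, every minimizer belongs to $\{0,\pi\}$, and $\Phi$ takes the same value at these two points. Hence $x=0$ is the only minimizer on the line.

If $v\ne0$, then $\cos\beta\neq0$, and a minimizer satisfies

$$0\ge\Phi(\alpha,\beta)-\Phi(\alpha+\pi,\beta)=2\epsilon\cos\alpha\cos\beta\,(v^2-u^2).$$

This forces $\cos\alpha\cos\beta<0$, which selects one of the two arcs. The minimizer on the circle is therefore unique. It differs from $\pi$ because $u\ne0$, and all claims for horizontal lines follow.

The claims for vertical lines follow from the identity $\Phi(\alpha,\beta)=\Phi(\beta+\pi,\alpha)$. ∎

**A curve through the minimizers.** The nonzero polynomial $Q^4F_xF_z$ vanishes at every $p_\ell$. Let $W$ be the product of its distinct irreducible factors. Then $W(p_\ell)=0$ for every line $\ell$.

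Since $W$ is square-free, $W$ and $W_x$ are coprime in $\mathbb R(z)[x]$. By Bézout's identity, they have common zeros on only finitely many horizontal lines. The same holds for $W$ and $W_z$ on vertical lines. Call $\ell$ *good* if it is non-exceptional and $p_\ell$ is a simple zero of $W$ along $\ell$. All but finitely many lines are good.

On a good line we use the arc-length parameter $t$ with $t=0$ at $p_\ell$, oriented so that $W'(0)>0$. By lemma 1, all sufficiently small $\kappa\in(0,1]$ satisfy

$$F(t)\ge F(0)+\kappa\min\{1,t^2\}\qquad\text{for all }t\in\mathbb R,\tag{3}$$

$$F''(t)\ge\kappa,\quad W'(t)\ge\kappa,\quad\text{and the point is admissible,}\qquad\text{for }|t|\le\kappa .\tag{4}$$

Let $\kappa_\ell$ be half the supremum of these $\kappa$. Then (3)–(4) hold for every $0<\kappa\le\kappa_\ell$.

**A scale function.** We need a rational function whose powers bound $\kappa_\ell$ from below. By the Tarski–Seidenberg theorem, $p_\ell$ and $\kappa_\ell$ are semialgebraic functions of the level, for each of the two directions.

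We use two standard facts about a semialgebraic function of one variable $\lambda$ (see [2]). It is continuous outside a finite set. On each side of a point $\lambda_0$, it either vanishes near $\lambda_0$ or is asymptotic to $c|\lambda-\lambda_0|^q$ with $c\ne0$ and $q$ rational, and the same holds with $c|\lambda|^q$ at $\pm\infty$. In particular, one-sided limits exist in $[-\infty,+\infty]$.

Choose a finite set $\Lambda$ of levels outside which, in both directions, the lines are good and $p_\ell,\kappa_\ell$ are continuous. Let $\Sigma\subset\mathbb R^2$ consist of the points $p_\ell$ with level in $\Lambda$, together with all finite one-sided limits of $p_\ell$ at these levels. The set $\Sigma$ is finite and contains the origin. With $J=|\Sigma|$, define

$$D=\prod_{p\in\Sigma}\Big(1-\frac{Q}{Q(p)}\Big)^2,\qquad\omega=\frac{D}{Q^{4J}} .$$

Each factor $(1-Q/Q(p))^2/Q^4$ is at most $Q^{-2}$. The factor belonging to the origin is $(Q-1)^2/Q^4\le1/16$. Therefore

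$$0\le\omega\le\min\{1/16,\;Q^{-2}\}.\tag{5}$$

If $\omega(p_\ell)>0$, the level of $\ell$ is outside $\Lambda$, so $\ell$ is good.

We claim that there is an integer $\nu\ge1$ such that, on every line with $w=\omega(p_\ell)>0$, the number $\delta=w^\nu$ satisfies

$$\delta\le\kappa_\ell,\qquad |g'(t)|,\ |g''(t)|\le1/\delta\quad\text{for }|t|\le1\text{ and }g\in\{F,W,Q,\omega\}.\tag{6}$$

Let the level approach a point of $\Lambda$ from one side, or approach $\pm\infty$. Then $p_\ell$ tends to a point of $\Sigma$ or to infinity, so $w\to0$. The power asymptotics give $w^\nu\le\kappa_\ell$ near each of these finitely many ends, for all large $\nu$. The remaining levels form a compact set on which $\kappa_\ell$ is continuous and positive. There the inequality holds for large $\nu$ because $w\le1/16$.

The derivatives in (6) are polynomials divided by powers of $Q$. For $|t|\le1$ they are bounded by $C\,Q(p_\ell)^q\le Cw^{-q}$, with $C$ and $q$ independent of $\ell$. This is at most $w^{-\nu}$ for large $\nu$, which proves the claim.

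**The polynomial.** Choose an integer $d\ge4$ so large that, with $n=4Jd$,

$$256\,n^2\,w^{d/8}\le w^{6\nu}\qquad\text{for all }0<w\le1/16 .\tag{7}$$

For a parameter $\tau\ge1$, define

$$E(x,z;\tau)=\tau Q^nW-D^d=Q^n(\tau W-\omega^d),\qquad G(x,z;\tau)=F+(1-F)E^2 .$$

Since $D\equiv1$ modulo $Q$, we have $E\equiv-1$ modulo $Q$. Thus $Q$ divides $1-E^2$, and

$$G=E^2+P\,\frac{1-E^2}{Q}$$

is a polynomial in $(x,z,\tau)$. Moreover,

$$G\ge F,\qquad 1-G=(1-F)(1-E^2).\tag{8}$$

**Lemma 2.** *For every $\tau\ge1$ and every line $\ell$, the polynomial $G(\cdot\,;\tau)$ has a unique minimizer $p$ on $\ell$. If $\ell$ is non-exceptional, $p$ is admissible. If $D(p)\ne0$, then $-1<E(p;\tau)<0$.*

*Proof of lemma 2:* Let $w=\omega(p_\ell)$. If $w=0$, then $W$, $D$ and $E$ all vanish at $p_\ell$, so $G(p_\ell)=F(p_\ell)$. Since $G\ge F$, lemma 1 shows that $p=p_\ell$ is the unique minimizer, and all claims hold.

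Now let $w>0$. Put $\delta=w^\nu$, $r=w^{d/8}$ and $I=[-r,r]$. Inequality (7) says that

$$256\,n^2r\le\delta^6.\tag{9}$$

*Step 1: $E$ is strictly increasing and $E^2$ is convex on $I$.* By (6) and (9), on $I$ we have $\omega\le w+r/\delta\le2w\le w^{3/4}$. Hence $\omega^d$ and its first two derivatives are bounded in absolute value by

$$d^2\,w^{3(d-2)/4}/\delta^2\le d^2r^3/\delta^2\le r^2 .$$

Write $E=UT$, with $U=Q^n$ and $T=\tau W-\omega^d$. From $W(0)=0$, (4), (6) and $\tau\geq1$, we obtain on $I$

$$|T|\le\frac{2\tau r}{\delta},\qquad\frac{\tau\delta}{2}\le T'\le\frac{2\tau}{\delta},\qquad|T''|\le\frac{2\tau}{\delta},\qquad|U'|\le\frac{nU}{\delta},\qquad|U''|\le\frac{n^2U}{\delta^2}.$$

Together with (9), these bounds give

$$E'\ge\tau U\Big(\frac\delta2-\frac{2nr}{\delta^2}\Big)\ge\frac{\tau U\delta}{4},\qquad |E''|\le\frac{8\tau Un^2}{\delta^3},$$

and therefore

$$|EE''|\le\frac{16\,\tau^2U^2n^2r}{\delta^4}\le\frac{\tau^2U^2\delta^2}{16}\le(E')^2 .$$

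So $E'>0$ and $(E^2)''=2(E')^2+2EE''\ge0$ on $I$.

*Step 2: the minimizers lie inside $I$.* We have $T(0)=-w^d=-r^8$ and $T'\ge\delta/2$. Hence $E$ vanishes at some $t_0$ with $0<t_0\le2r^8/\delta<r$. By (6) and (9),

$$G(t_0)=F(t_0)\le F(0)+2r^8/\delta^2<F(0)+\delta r^2 .$$

For $|t|\ge r$, on the other hand, (3) gives $G(t)\ge F(t)\ge F(0)+\delta r^2$. Thus $G$ attains its minimum on $\ell$, and every minimizer is interior to $I$. By (4), every minimizer is admissible. The minimum value is at most $F(t_0)<1$, so (8) shows that $|E|<1$ at every minimizer.

*Step 3: uniqueness and sign.* By step 1, the set $\{t\in I:|E(t)|<1\}$ is an interval. On it,

$$-\log(1-G)=-\log(1-F)-\log(1-E^2)$$

is strictly convex, because $F$ is strictly convex and $E^2$ is convex. The minimizer is therefore unique. The derivative of the right side is

$$\frac{F'}{1-F}+\frac{2EE'}{1-E^2},$$

which is positive for $t\ge t_0$. So the minimizer lies to the left of $t_0$, where $E<0$. ∎

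**An alternation property.** The next lemma describes the motion of $x$ and $z$. It does not depend on how $\tau$ varies.

**Lemma 3.** *Let $z^0\notin\{-1,0,1\}$. Let $x^{k+1}$ minimize $G(\cdot,z^k;\tau_k)$ and let $z^{k+1}$ minimize $G(x^{k+1},\cdot\,;\tau_k')$, where $\tau_k,\tau'_k\ge1$ are arbitrary. Then the indices $k\ge1$ of one parity satisfy $|x^k|,|z^k|\le2^{-k}$, and those of the other parity satisfy $|x^k|,|z^k|\ge2^k$. In particular,*

$$\max\{|x^{k+1}|,|z^k|\}\ge2^k\qquad\text{for all }k\ge1.\tag{10}$$

*Proof of lemma 3:* By induction with lemma 2 and (2), all the lines that occur are non-exceptional, and $0<|u(x^k)|,|u(z^k)|\le2^{-k}$ for $k\ge1$. If $|a(t)|<1/2$, then $|b(t)|>1/2$, and so

$$\min\{|t|,1/|t|\}\le|a(t)|\le|u(t)| .$$

Thus each of $|x^k|$ and $|z^k|$ is either at most $2^{-k}$ or at least $2^k$. The first case occurs exactly when $b$ is positive at that point. By (2), $b(x^{k+1})$ and $b(z^{k+1})$ both have the sign opposite to that of $b(z^k)$. ∎

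*Proof of theorem 1:* Define

$$f(x,y,z)=\phi(y)+G(x,z;1+y^2),\qquad\phi(y)=y^4-y^5+y^6 .$$

This is a nonnegative polynomial. By lemma 2, it has unique minimizers in $x$ and in $z$.

Now fix $(x,z)$ and put $V=Q^nW$. Since $\phi(y)<\phi(-y)$ for $y>0$, every minimizer in $y$ is nonnegative. In terms of $s=y^2\ge0$, the function to be minimized is, up to a constant,

$$h(s)=\psi(s)+(1-F)\big((1+s)V-D^d\big)^2,\qquad\psi(s)=s^2-s^{5/2}+s^3 .$$

We have

$$\psi'(s)=s\big(2-\tfrac52\sqrt s+3s\big),\qquad\psi''(s)=2-\tfrac{15}4\sqrt s+6s .$$

Both quadratics in $\sqrt s$ have negative discriminant. So $\psi'(s)>0$ for $s>0$, and $h$ is strictly convex and coercive. The minimizer in $y$ is therefore unique, which proves (a).

For (b), let $s_k=(y^k)^2$. The values of $f$ do not increase and $f\ge\phi$, so $\{s_k\}$ is bounded. Hence there is a constant $C$ with $0\le\psi'(s_k)\le Cs_k$ for all $k$.

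Lemma 3 applies to $\{(x^k,z^k)\}$. The variable $y$ is updated at the point $p_k=(x^{k+1},z^k)$, which minimizes $G(\cdot\,;1+s_k)$ on a horizontal line. By (10), $Q(p_k)\ge4^{5k}$, and $D$ is at least a positive constant times $Q^2$ when $Q$ is large. Put

$$e_k=E(p_k;1+s_k),\qquad V_k=V(p_k),\qquad\gamma_k=2(1-F(p_k))\in[1,2].$$

For all large $k$, lemma 2 gives

$$-1<e_k<0,\qquad V_k=\frac{D(p_k)^d+e_k}{1+s_k}\ge2^k .$$

For these $k$, the function minimized by $s_{k+1}$ has derivative

$$h'(s)=\psi'(s)+\gamma_kV_k\big(e_k+(s-s_k)V_k\big).$$

This is negative at $s=0$. Hence $s_{k+1}>0$ and $h'(s_{k+1})=0$, that is,

$$\psi'(s_{k+1})=\gamma_kV_k\big(|e_k|+(s_k-s_{k+1})V_k\big).$$

The left side lies between $0$ and $Cs_{k+1}$. These two bounds give, respectively,

$$s_{k+1}\le s_k+2^{-k},\qquad s_{k+1}\ge\frac{s_k}{1+C4^{-k}} .$$

The first inequality shows that the nonnegative sequence $\{s_k\}$ converges. The second shows that its limit is positive, because $\prod_k(1+C4^{-k})<\infty$. Thus $y^k\to\bar y>0$.

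By lemma 3, the iterates of one parity converge to $(0,\bar y,0)$ and those of the other parity tend to infinity. Finally, $F$, $W$ and $D$ vanish at the origin, so $f(0,y,0)=\phi(y)$. Therefore

$$\frac{\partial f}{\partial y}(0,\bar y,0)=\bar y^3(4-5\bar y+6\bar y^2)>0 .\qquad∎$$

By (10), the points reached in the middle of a sweep tend to infinity. So recording the iterates after every coordinate step does not produce a stationary limit point either.

## 3 Block coordinate descent

We return to the setting of [9]:

$$\begin{array}{ll}\text{minimize}&f(x)\\ \text{subject to}&x\in X=X_1\times\cdots\times X_{m+1},\end{array}\tag{11}$$

where $m\ge1$ and $X_i\subset\mathbb R^{n_i}$. Let $f_i(\xi;x)$ be the value of $f$ when block $i$ of $x$ is replaced by $\xi$. One sweep of block coordinate descent minimizes $f$ over blocks $1,\dots,m+1$ in this order, and takes $x^k$ to $x^{k+1}$.

Fix a set $K\subset\{1,\dots,m+1\}$ of blocks that need not be convex. We assume:

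- A) $X_i=\mathbb R^{n_i}$ for $i\notin K$, and $X_i$ is an embedded submanifold of $\mathbb R^{n_i}$, possibly the whole space, for $i\in K$;
- B) $f$ is continuously differentiable on an open set containing $X$, and $f_i(\cdot\,;x)$ is convex for all $i\notin K$ and $x\in X$.

A point $x\in X$ is *regular* if $f_i(\cdot\,;x)$ has a unique minimizer for every $i\notin K$. It is *stationary* if $\nabla f_i(x_i;x)$ is normal to $X_i$ at $x_i$ for every $i$. Theorem 1 of [9] states that regular limit points are stationary when $K=\{m+1\}$.

**Theorem 2. (Which blocks may be nonconvex)**

*(a) Suppose that $K\subset\{j,j+1\}$ for some $1\le j\le m$, and that A and B hold. Then every regular limit point in $X$ of block coordinate descent is stationary.*

*(b) For every other $K$ there is an instance of (11), with $X_i=\mathbb R^{n_i}$, $n_i\le2$ and $f$ a nonnegative polynomial, that has the following properties. Every block problem has a unique solution, and the block problems outside $K$ are strongly convex quadratics. For almost every starting point, the iterates have exactly one limit point, and it is not stationary.*

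The new content is part (b). Part (a) is a routine variation on the argument of [4], which treats closed convex sets and exempts the last two blocks. See also [7], and [5] for a convergence theory with several manifold blocks. In particular, the theorem of [9] admits a second manifold block in position $m$ and in no other position, even if unique minimizers are assumed everywhere.

*Proof of theorem 2:* (a) Let $x^{k,i}$ be the point reached from $x^k$ after $i$ block updates, so that $x^{k,0}=x^k$ and $x^{k,m+1}=x^{k+1}$. Let $\bar x\in X$ be a regular limit point. The successive values $f(x^{k,i})$ are nonincreasing, so they converge to $f(\bar x)$.

Suppose that, along a subsequence, one of $x^{k,i-1}$ and $x^{k,i}$ converges to $\bar x$. These two points differ only in block $i$, and

$$f(\bar x)\le f(x^{k,i})\le f_i(\xi;x^{k,i})=f_i(\xi;x^{k,i-1})\qquad\text{for all }\xi\in X_i .$$

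Passing to the limit shows that $\bar x_i$ minimizes $f_i(\cdot\,;\bar x)$ over $X_i$.

If moreover $i\notin K$, then both points converge to $\bar x$ along this subsequence. Otherwise their distance would exceed some $\rho>0$ infinitely often. For those $k$, take the point of the segment joining them that lies at distance $\rho$ from the convergent end. By convexity its value is at most $f(x^{k,i-1})$. A limit of such points gives a second minimizer of $f_i(\cdot\,;\bar x)$, contradicting regularity.

Now let $x^k\to\bar x$ along a subsequence. Applying these two observations forward from $x^{k,0}$ shows that blocks $1,\dots,j$ of $\bar x$ are minimizers. Applying them backward from $x^{k-1,m+1}$ shows the same for blocks $m+1,\dots,j+1$. Hence $\bar x$ is stationary.

(b) The set $K$ contains indices $i$ and $i'$ with $i'\ge i+2$. Let block $i$ be $(x,\xi)\in\mathbb R^2$, let block $i+1$ be $y\in\mathbb R$, and let block $i'$ be $(z,\zeta)\in\mathbb R^2$. With $G$ as in section 2, put

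$$f=G(x,z;1)+y^2+(\xi-xy)^2+(\zeta-zy)^2 .$$

Every remaining block is a scalar whose square is added to $f$. These scalars vanish after one sweep, and we ignore them.

Minimizing over block $i$ gives $\xi=xy$, with $x$ the unique minimizer of $G(\cdot,z;1)$. Block $i'$ is similar, and the problem in $y$ is a strongly convex quadratic.

Let $z^0\notin\{-1,0,1\}$, so that lemma 3 applies. With $c_k=(x^{k+1})^2+(z^k)^2$, the updates of $y$ are

$$y^1=\frac{(x^1)^2y^0+z^0\zeta^0}{1+c_0},\qquad y^{k+1}=\frac{c_k}{1+c_k}\,y^k\quad(k\ge1).$$

Since $x^1$ depends only on $z^0$, we have $y^1\ne0$ for almost every starting point. By (10), $c_k\ge4^k$ for $k\geq 1$, so $y^k\to\bar y\ne0$. By lemma 3, the only limit point has $x=\xi=z=\zeta=0$ and $y=\bar y$. At that point $\partial f/\partial y=2\bar y\ne0$. ∎

**Application to BALM.** In the notation of [9], algorithm 2.1 of that report minimizes

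$$\|Y(z)-SM\|^2-\operatorname{tr}\big(R^\top(M-N)\big)+\frac\sigma2\|M-N\|^2$$

in the order $z,S,M,N$. Here $z$ collects the missing entries and $N$ lies on a manifold. The problems in $z$ and $M$ are strongly convex, so regularity concerns only $S$. The report chooses this order to fit its theorem and treats the choice as immaterial. For the regularity assumption, however, the order matters.

1. *In the order $z,N,S,M$, regularity is not needed.* The blocks $N$ and $S$ are now consecutive. With $K=\{2,3\}$ every point of $X$ is regular, so theorem 2(a) shows that every limit point in $X$ is stationary. No term of the cost couples $N$ with $z$ or $S$. Therefore the points $(z^{[l]},S^{[l]},M^{[l]},N^{[l-1]})$ computed by algorithm 2.1 already form such a sequence.

2. *In the order $z,S,M,N$, regularity cannot be dropped.* Take the photometric stereo manifold $\{\rho(1,v):\rho\ne0,\ v\in\mathbb R^3,\ \|v\|=1\}$ with a single observed entry $Y=1$. Let $\sigma=2$ and $R=-4e_2$, where $e_1,\dots,e_4$ is the standard basis of $\mathbb R^4$. Up to a constant, the cost is
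$$(1-SM)^2+\|M+2e_2-N\|^2 .$$
At $M=0$, every $S$ is optimal, and the optimal values of $N$ are $N_\pm=\pm e_1+e_2$. Put $S_\pm=(2e_2-N_\pm)^\top$. Given $(S_\pm,N_\pm)$, the optimal $M$ is $0$. So, with ties broken accordingly, the algorithm alternates forever between $(S_+,0,N_-)$ and $(S_-,0,N_+)$. At these two points the gradient in $M$ equals $\pm4e_1$, and neither is stationary.
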